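# A Short Proof of Stability under Conditional Fictitious Play in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Aoyagi showed that a unique Nash equilibrium of a finite two-person zero-sum game is stable under conditional fictitious play, provided that recognizable patterns have bounded length and the players eventually use patterns of one common length. His proof invokes the convergence theorem for ordinary fictitious play. This paper gives a short proof that assumes no such theorem. It consists of one inequality and one extremal choice among averages of play. *Journal of Economic Literature* Classification Numbers: C72, D83.

## 1. INTRODUCTION

A player who notices regularities in past play may forecast his opponent's action by asking what followed the current situation on earlier occasions. Aoyagi [3] calls this rule *conditional fictitious play*. His convergence theorem [3, Proposition 5] concerns two myopic players in a zero-sum game with a unique Nash equilibrium. Their beliefs converge to that equilibrium if the patterns they can recognize have bounded length and the lengths they use settle on a common value. This paper proves the theorem from first principles.

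The idea can be seen in matching pennies. Under ordinary fictitious play, action profiles are repeated in longer and longer runs. For each player, compute the total payoff of the best fixed action against the opponent's past play, and call the sum of these two totals the *cumulative gap*. Beliefs approach equilibrium exactly when this gap grows sublinearly. Within a run it does not grow at all: the best fixed actions are the ones being played, and their payoffs cancel.

In a general game we cannot count on long runs. The cancellation, however, needs much less. It holds approximately on any long interval in which a short final part has the same *average* play as the rest. To find such intervals, take those on which the gap grows fastest in the limit, and among them those whose average play has the largest Euclidean norm. Strict convexity then forces the two parts to have the same limiting average. The fastest rate of growth is therefore zero.

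Fictitious play is due to Brown [6], and Robinson [14] proves its convergence in zero-sum games by induction over submatrices of the payoff matrix. Aoyagi [3] reduces his theorem to a version of this result with arbitrary initial weights, which he obtains from Gale [8] by symmetrizing the game. A second route passes through continuous time, where the cancellation above is exact; see Harris [10], Hofbauer and Sorin [11], and Driesen [7]. Returning to discrete time then requires an approximation argument for differential inclusions, as in Benaïm, Hofbauer, and Sorin [5]. Hough [12] and Harks [9, Lemma 2] have recently followed this route for monotone variational inequalities.

Several of our ingredients are borrowed. The gap and its cancellation are classical, and the bilinear notation we use for them is essentially that of Abernethy, Lai, and Wibisono [1]. The sorting of periods by pattern is Aoyagi's. Our set of limiting averages is modeled on the rotation sets of Misiurewicz and Ziemian [13]. Maximizing a slope in order to force near linearity is a familiar device in the study of Lipschitz maps; see Bates *et al.* [4]. The contribution here is to use this device in place of both the induction and the passage to continuous time.

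Section 2 sets out the model. Section 3 treats sequences of best responses to average play. Section 4 derives the stability theorem and, as an independent complement, revisits Aoyagi's instability result for discontinuous adjustment. Section 5 compares the method with earlier ones. The Appendix contains the proofs.

## 2. THE MODEL OF PLAY WITH PATTERN RECOGNITION

In the game $G$, player $i\in\{1,2\}$ has a finite action set $A_i$, a set $M_i$ of mixed actions, and a payoff function $\pi_i$. His opponent is denoted by $j$. Put $A=A_1\times A_2$ and $M=M_1\times M_2$. We identify pure actions with unit vectors, so that $A\subset M\subset E=\mathbf R^{A_1}\times\mathbf R^{A_2}$, and we extend payoffs bilinearly. Norms are Euclidean. For $y\in M$, let $B(y)$ be the set of $x\in M$ such that $x_i$ is a best response to $y_j$ for both $i$.

The history at date $t$ is $h^t=(a^1,\dots,a^t)\in A^t$. A *pattern* is a finite string of action profiles, and it *occurs* at date $t$ if $h^t$ ends with it. The empty pattern $\phi$ occurs at every date $t\ge0$.

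Player $i$ has thresholds $k_i(n)\in\{2,3,\dots,\infty\}$ for $n\ge1$. He *recognizes* the length-$n$ tail of $h^t$ if it has occurred at least $k_i(n)$ times by date $t$. By an arbitrary rule he selects one recognized tail, whose length we denote by $N_i^t$. If there is none, he selects $\phi$ and $N_i^t=0$.

Let $f_i^t=t^{-1}\sum_{\tau=1}^t a_j^\tau$ be the *overall frequency* of the opponent's actions. The *conditional frequency* $g_i^t$ is the average of $a_j^{\tau+1}$ over the dates $\tau<t$ at which the selected pattern occurred.¹ Both results of Section 4 assume that pattern length is bounded:

$$k_1(n)=k_2(n)=\infty\quad\text{for all } n\ge\bar n,\text{ for some }\bar n. \tag{1}$$

Player $i$'s belief at date $t$ is $\lambda_i^t\in M_j$, with $\lambda_i^0$ arbitrary. Write $\lambda^t=(\lambda_2^t,\lambda_1^t)$ and $f^t=(f_2^t,f_1^t)$, both of which lie in $M$. Players are myopic: each chooses a possibly mixed best response to his belief, breaking ties in any way. Let $P$ be the resulting distribution over paths. Every action in the support of a best response is itself a best response, so with probability one

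$$a^{t+1}\in B(\lambda^t)\quad\text{for all }t. \tag{2}$$

DEFINITION. A profile $m\in M$ is *stable* if $P(\lambda^t\to m)=1$.

---

¹ For a nonempty pattern, the formula displayed in [3] divides by the number $r$ of all occurrences, including the current one. This multiplies our $g_i^t$ by $(r-1)/r$. The factor is positive, so it does not affect best responses, and it tends to one under (1). Our proofs therefore cover both conventions.

## 3. BEST RESPONSES TO AVERAGE PLAY

Suppose that $G$ is zero-sum. For $x,u\in E$, define

$$b(x,u)=\pi_1(x_1,u_2)+\pi_2(u_1,x_2),\qquad V(u)=\max_{x\in M}b(x,u).$$

The form $b$ is bilinear, and the zero-sum assumption says that

$$b(x,x)=0. \tag{3}$$

The *gap* $V$ is continuous and positively homogeneous. When $u$ is a positive multiple of $y\in M$, the maximum defining $V(u)$ is attained exactly on $B(y)$. By (3), then, $V(y)\ge0$ for $y\in M$, with equality if and only if $y$ is a Nash equilibrium. Finally, with $L=\max_{x,y\in M}|b(x,y)|$, we have

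$$|V(u+y)-V(u)|\le L\qquad(u\in E,\ y\in M). \tag{4}$$

PROPOSITION 1. *Suppose $G$ is zero-sum. Let $y^1,y^2,\ldots\in M$ and $u^t=y^1+\dots+y^t$. If $y^{t+1}\in B(u^t/t)$ for all sufficiently large $t$, then $V(u^t/t)\to0$. Consequently, every limit point of $u^t/t$ is a Nash equilibrium.*

This is Robinson's theorem with finitely many arbitrary initial moves. The reasoning is as follows. A profile played near the end of a long interval is almost a best response at the end of that interval. Up to a small error, the growth rate of $V(u^t)$ on the interval is therefore at most $b(x'',x')$, where $x''$ is average play in the final part and $x'$ is average play in the rest. The extremal choice described in the Introduction gives $x'=x''$ in the limit, and (3) applies.

## 4. STABILITY OF NASH EQUILIBRIUM

### 4.1. *Conditional Fictitious Play*

Under conditional fictitious play, $\lambda_i^t=g_i^t$ for $t\ge1$. The players' rules are *asymptotically symmetric* if

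$$P\Big(\lim_{t\to\infty}N_1^t=\lim_{t\to\infty}N_2^t\Big)=1. \tag{5}$$

The common limit may depend on the path and may be zero. The following is the main theorem. It contains Proposition 5 and Corollary 5.1 of [3].

PROPOSITION 2. *Suppose $G$ is zero-sum and both players follow conditional fictitious play satisfying* (1) *and* (5). *Then, with probability one, every limit point of $\lambda^t$ is a Nash equilibrium. If $G$ has a unique Nash equilibrium $m$, pure or mixed, then $m$ is stable and $P(f^t\to m)=1$.*

Once the players use a common length, the profiles that follow successive occurrences of a pattern of that length form a sequence as in Proposition 1. Whatever happened earlier affects only finitely many terms of this sequence, so no initial weights need to be introduced.

### 4.2. *Discontinuous Adjustment*

Aoyagi contrasts his stability theorem with an instability result for a more cautious rule [3, Proposition 4]. We include it for completeness; it plays no part in the proof of Proposition 2.

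Under *discontinuous adjustment*, player $i$ has a constant $\kappa_i>0$. He sets $\lambda_i^t=g_i^t$ if $\|g_i^t-f_i^t\|>\kappa_i$, and $\lambda_i^t=f_i^t$ otherwise. Here $G$ need not be zero-sum. Let $m$ be a Nash equilibrium with supports $C_1$ and $C_2$, and let $\mu$ be its smallest positive coordinate. Say that player $i$ has an *inferior reply* at $a\in A$ if $\pi_i(a_i',a_j)<\pi_i(a)$ for some $a_i'\in C_i$.

PROPOSITION 3. *Suppose both players use discontinuous adjustment with $0<\kappa_i<\mu$ and $k_i(1)<\infty$, and that* (1) *holds. Then $P(\lambda^t\to m)=0$ if either*

(i) *at every $a\in C_1\times C_2$, some player has an inferior reply, or*

(ii) *for some $i$ and $a_i\in C_i$, player $i$ has an inferior reply at $(a_i,a_j)$ for every $a_j\in C_j$.*

If beliefs converge, overall frequencies converge to the same point, so both players eventually follow ordinary fictitious play. One of them then becomes predictable enough for the other to abandon it. This last step is Aoyagi's. Establishing the convergence of frequencies first removes the need for his division into three cases.

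## 5. DISCUSSIONS

The reduction in Proposition 2 is short both here and in [3]. The difficulty lies in the convergence of each subsequence, and that is where the proof has been simplified. The inductive route distinguishes intervals in which every action is at some time a best response from those in which some action never is, and it carries estimates uniformly through all subgames. The continuous-time route extracts a limiting trajectory, shows that it solves a differential inclusion, and differentiates the gap along it almost everywhere. The proof of Proposition 1 has no induction, case distinction, or limiting trajectory. Beyond the definition of a best response, it uses compactness in a finite-dimensional space and strict convexity of the squared norm. It does not use the minimax theorem.

The argument gives no rate of convergence, and none is asserted in Aoyagi's theorem. For ordinary fictitious play, Shapiro [15] extracts a polynomial rate from Robinson's induction, and Abernethy, Lazarsfeld, and Wibisono [2] show that no single exponent serves for all zero-sum games. A bound of order $(\log\log t/\log t)^{1/3}$ for Frank–Wolfe iterations with monotone Lipschitz operators is attributed to Harks in [16, Section 1.6]. We have not seen its proof, and the comparison above does not cover it.

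## APPENDIX

*Proof of Proposition* 1. Put $u^0=0$, and choose $T\ge1$ such that $y^{t+1}\in B(u^t/t)$ for $t\ge T$. For integers $0\le s<t$, define average play and the growth rate of the gap by

$$x(s,t)=\frac{u^t-u^s}{t-s}\in M,\qquad v(s,t)=\frac{V(u^t)-V(u^s)}{t-s}\in[-L,L].$$

*The inequality.* Let $s<r<t$ with $r\ge T$. For each $\tau=r,\dots,t-1$, we have $V(u^\tau)=b(y^{\tau+1},u^\tau)$. Using (4), the definition of $L$, and the definition of $V$ in turn,

$$\begin{aligned}
V(u^t)&\le b(y^{\tau+1},u^\tau)+L(t-\tau)\\
&\le b(y^{\tau+1},u^r)+L(t-r)\\
&\le V(u^s)+b(y^{\tau+1},u^r-u^s)+L(t-r).
\end{aligned}$$

Average over $\tau$, subtract $V(u^s)$, and divide by $t-s$:

$$v(s,t)\le\frac{r-s}{t-s}\,b\big(x(r,t),x(s,r)\big)+L\,\frac{t-r}{t-s}. \tag{a1}$$

*The extremal choice.* Let $D$ be the set of limits of $(x(s,t),v(s,t))$ along sequences of intervals with $t-s\to\infty$. It is nonempty and compact, being the intersection over $k$ of the closures of the nested bounded sets $\{(x(s,t),v(s,t)):t-s\ge k\}$. Choose $(x^*,v^*)\in D$ with $v^*$ maximal and, subject to this, with $\|x^*\|$ maximal.

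Take intervals $(s_k,t_k)$ with $t_k-s_k\to\infty$ that give this limit. Fix $\varepsilon\in(0,1)$ and cut each interval at $r_k=t_k-\lceil\varepsilon(t_k-s_k)\rceil$. The lengths of both parts tend to infinity, and in particular $r_k\ge T$ for large $k$. Along a subsequence, the pairs $(x,v)$ of the first and second parts converge to points $(x',v')$ and $(x'',v'')$ of $D$, with

$$(x^*,v^*)=(1-\varepsilon)(x',v')+\varepsilon(x'',v'').$$

Maximality of $v^*$ gives $v'=v''=v^*$. Hence $\|x'\|,\|x''\|\le\|x^*\|$, and the identity

$$\|x^*\|^2=(1-\varepsilon)\|x'\|^2+\varepsilon\|x''\|^2-\varepsilon(1-\varepsilon)\|x'-x''\|^2$$

forces $x'=x''$. Passing to the limit in (a1) and using (3), we obtain

$$v^*\le(1-\varepsilon)\,b(x',x')+L\varepsilon=L\varepsilon.$$

As $\varepsilon$ is arbitrary, $v^*\le0$. Since $V(u^t/t)=v(0,t)$ is nonnegative and has upper limit at most $v^*$, it tends to zero. ∎

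*Proof of Proposition* 2. The integers $N_i^t$ are bounded by (1). By (5), almost every path therefore satisfies (2) and has an integer $l\ge0$ such that $N_1^t=N_2^t=l$ for all large $t$. Fix such a path.

Let $w$ be a pattern of length $l$ that occurs infinitely often. List all its dates of occurrence as $t_1<t_2<\cdots$, and put $y^n=a^{t_n+1}$ and $u^n=y^1+\dots+y^n$. For large $n$, both players select $w$ at date $t_{n+1}$, so

$$\lambda^{t_{n+1}}=u^n/n\qquad\text{and}\qquad y^{n+1}\in B(u^n/n).$$

Proposition 1 gives $V(\lambda^{t_n})\to0$. There are finitely many such patterns $w$, and their occurrences partition all but finitely many dates. Thus $V(\lambda^t)\to0$, and every limit point of $\lambda^t$ is a Nash equilibrium.

If $m$ is the only equilibrium, compactness of $M$ gives $\lambda^t\to m$. Moreover, up to a bounded error, $t(f^t-m)$ is a sum of terms $u^n-nm$ with $n\le t$, one for each $w$. Each term is $o(t)$, so $f^t\to m$. ∎

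This completes the proof of the main theorem. The rest of the Appendix concerns only Section 4.2.

*Proof of Proposition* 3. We begin with a variant of [3, Proposition A1]. Its proof allows one pattern in use to be a tail of another, and so treats the overall frequency as the frequency conditional on $\phi$.

LEMMA A1. *Suppose that, along a path, each $\lambda_i^t$ $(t\ge1)$ is the frequency conditional on a tail of $h^t$ of some length $\ell^t\in\{0,\dots,\bar n-1\}$. If $\lambda_i^t\to m_j$, then $f_i^t\to m_j$.*

*Proof of Lemma* A1. For a pattern $w$ and an interval $I$ of dates, let $S(w,I)$ be the sum of $a_j^{t+1}-m_j$ over the dates $t\in I$ at which $w$ occurs. If the belief at $t$ is conditioned on $w$, then $\|S(w,[0,t))\|\le t\|\lambda_i^t-m_j\|$. Fix a horizon $T$. If the beliefs at $s$ and $t$ are both conditioned on $w$, where $1\le s\le t<T$, it follows that

$$\|S(w,[s,t])\|\le e_T:=2+2\max_{1\le\tau\le T}\tau\|\lambda_i^\tau-m_j\|.$$

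By hypothesis, $e_T=o(T)$.

Let $Q_l$ be the maximum of $\|S(w,I)\|$ over patterns $w$ of length $l$ and possibly empty intervals $I\subset[1,T)$ such that $\ell^t\ge l$ at every occurrence of $w$ in $I$. Then $Q_{\bar n}=0$, since all the sums involved are empty.

For $l<\bar n$, take such a pair $(w,I)$. Remove from $I$ the stretch from the first to the last date at which the belief is conditioned on $w$, if there is any. This stretch contributes at most $e_T$ in norm. At most two intervals $J$ remain, and in them $\ell^t\ge l+1$ at every occurrence of $w$. Since $S(w,J)=\sum_{a\in A}S(aw,J)$, we get

$$Q_l\le e_T+2|A|\,Q_{l+1}.$$

Thus $Q_0\le Ke_T$ with $K$ independent of $T$, and $T\|f_i^T-m_j\|\le2+Q_0=o(T)$. ∎

Now suppose that $\lambda^t\to m$ along a path satisfying (2). By Lemma A1, $f^t\to m$. The distance $\|\lambda_i^t-f_i^t\|$ therefore tends to zero. By the definition of discontinuous adjustment, for all large $t$,

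$$\lambda_i^t=f_i^t\quad\text{and}\quad\|g_i^t-f_i^t\|\le\kappa_i\qquad(i=1,2). \tag{a2}$$

Profiles outside $C_1\times C_2$ have limiting frequency zero, while each action in $C_i$ has positive limiting frequency. Under either (i) or (ii), then, some profile $a$ occurs infinitely often at which some player $i$ has an inferior reply $a_i'$.

Let $t$ be large with $a^t=a$. Action $a_i$ is at least as good as $a_i'$ against $f_i^{t-1}$, and strictly better against $a_j$. It is thus strictly better against $f_i^t$. Hence $a_i'$ follows $a$ only finitely often.

Since $k_j(1)<\infty$, player $j$ selects a pattern ending in $a$ at all late occurrences of $a$. By (1), he selects one such pattern infinitely often. Along those dates $g_j^t(a_i')\to0$, whereas $f_j^t(a_i')\to m_i(a_i')\ge\mu>\kappa_j$. This contradicts (a2). ∎
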